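\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\ed{($\epsilon$,\,$\delta$)}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Err{\mathcal{E}}
\def\I{\mathcal{I}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimal Approximately Private Randomised Response for Many Categories and Many Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holohan, Leith and Mason found, for each population proportion, the {\ed}-differentially private Randomised Response (RR) mechanism of least error with two categories and two responses. We treat larger surveys, with any number of responses. For a question with sufficiently many categories of comparable frequency, we show that every optimal mechanism for the given population discloses the true answer with probability $\delta$ and otherwise applies an $\epsilon$-private staircase mechanism. For every symmetric questionnaire of dimension at least 2500, we show that a mechanism of this form is minimax for all $\epsilon>0$ and $\delta$, and we determine its error. Both results are exact.
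\end{abstract}

\section{Introduction}

\subsection{Background}

In Randomised Response (RR) \cite{War65}, respondents perturb their own answers to a sensitive question, and the surveyor corrects for the perturbation in aggregate. Differential privacy \cite{Dwo06} specifies how much perturbation is required. The designer then seeks the most accurate mechanism that meets the specification.

Holohan, Leith and Mason \cite{HLM} solved this problem under {\ed}-differential privacy for a binary attribute and a binary response. For a population proportion $\pi\le\frac12$, their optimum is symmetric when $\pi$ exceeds $\delta(e^\epsilon+\delta)/(e^\epsilon+2\delta-1)^2$, and one-sided below that threshold. If more responses are allowed, the binary case is settled by Kairouz, Oh and Viswanath \cite{KOV}. They show that every private mechanism is a post-processing of one which openly discloses the answer with probability $\delta$ and otherwise follows Warner.

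This argument is unavailable beyond two categories. Suppose there are three, and the respondent names one of the two false categories uniformly at random. This is $(\epsilon,\frac12)$-private for every $\epsilon$. Each response rules out a category, so the mechanism cannot be simulated by mixing disclosure with an $\epsilon$-private mechanism. It is therefore unclear whether disclosure remains the best use of $\delta$.

\subsection{Our Results}

We prove that disclosure is exactly optimal in two settings.

Theorem~\ref{th:point}, like the main theorem of \cite{HLM}, concerns the error at a given population distribution $\pi$. It applies to one question with $k$ categories, for every $0<\delta<1$, provided that
$$k\ge\left(\frac{\max_x\pi_x}{\min_x\pi_x}\cdot\frac{e^{2\epsilon}}{e^\epsilon-1}\right)^{c_0},$$
where $c_0$ is an absolute constant. It gives the form of all optimal mechanisms, and expresses the least error as the value of a convex program.

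Theorem~\ref{th:sym} concerns the worst-case error for symmetric questionnaires. These include lists of yes/no or multiple-choice questions, selections of items, and rankings. In dimension $d\ge2500$ the minimax error is $1/(\delta+(1-\delta)\rho^2)$, where $1/\rho^2$ is the minimax error under strict privacy. In every dimension, the same expression with $2\delta$ in place of $\delta$ is a lower bound.

The lower bounds hold at every sample size, for all unbiased estimators, even if the survey is interactive.

\subsection{Related Work}

Staircase mechanisms, and the linear program over them that we use, come from \cite{KOV}, whose results for $\delta>0$ are confined to binary data. The closest result for more categories is that of Nam, Tan and Lee \cite{NTL}. They find the exact asymptotic minimax error under {\ed}-privacy when each response is a single bit.

Much more is known when $\delta=0$. Subset selection is minimax for one question \cite{YB,Pan}, and optimal mechanisms are known for unit vectors \cite{AFT}. Efficiency at a given parameter is studied in \cite{Ste}, and reductions by symmetry in \cite{NPL}. At the other extreme, $\epsilon=0$, the optimality of disclosure follows from the classical bound on contraction coefficients in \cite{CIR}.

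Relaxed local privacy can be converted to strict privacy at some loss \cite{BNS}, but such conversions do not identify an exact optimum. The extreme points of the relaxed privacy polytope are only partly understood, even for $\epsilon=0$ \cite{EJ,RVKS}. Our proofs avoid them by constructing dual certificates.

\subsection{Structure of Paper}

Sections~\ref{sc:rr} and \ref{sc:dp} set out the model and the privacy constraint. Section~\ref{sc:pre} reduces optimality to three inequalities between sets. The two theorems are proved in Sections~\ref{sc:point} and \ref{sc:sym}. Section~\ref{sc:int} covers interactive surveys, and Section~\ref{sc:conc} records what remains open.

\section{Randomised Response}\label{sc:rr}

\subsection{Generalised RR Model}

A \emph{questionnaire} is a finite set $\X\subset\R^d$ of possible truthful answers. The answers of $n$ respondents are independent copies of $X\sim\pi$, and the surveyor wishes to estimate $\mu=\E X$. For one question with $k$ categories, we identify category $x$ with the basis vector $e_x\in\R^k$, so that $\mu=\pi$.

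\begin{definition}[Design Matrix]
A mechanism $Q$ is a stochastic matrix with rows indexed by $\X$ and finitely many non-zero columns $q_y$. A respondent with answer $x$ gives the response $Y=y$ with probability $q_y(x)$.
\end{definition}

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the size of a set, and $X'$ is an independent copy of $X$. For $S\subseteq\X$ and a function $f$ on $\X$, we write $\pi_S$ for the probability of $S$ and $f[S]=\sum_{x\in S}\pi_xf(x)$. The positive and negative parts of a real function $f$ are $f^+$ and $f^-$.

\subsection{Estimator, Bias and Error}

Call a function $T$ of the response \emph{unbiased} if $\sum_yq_y(x)T(y)=x$ for all $x\in\X$. The \emph{error} of $Q$ at $\pi$ is
$$\Err(Q|\pi)=\min_{T\text{ unbiased}}\E|T(Y)-\mu|^2,$$
taken to be infinite if no such $T$ exists. For the best $T$, the estimator $\frac1n\sum_iT(Y_i)$ has mean squared error $\Err(Q|\pi)/n$. For one question, $\Err$ is the trace of the inverse Fisher information, so it also gives the large-sample error of the maximum likelihood estimator. With two categories and two responses, it is $2n$ times the variance minimised in \cite{HLM}.

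Let $\pi$ be positive and let $s:\X\to\R^d$ have mean zero. We put $m_S=s[S]$ and define
$$\phi(q)=\frac{|\E[qs]|^2}{\E q},\qquad \I_s(Q)=\sum_y\phi(q_y)=\E\big|\E[s(X)|Y]\big|^2.$$

\begin{lemma}\label{lm:dual}
For all $Q$ and $s$, we have $\Err(Q|\pi)\ge2\E[s(X)\cdot X]-\I_s(Q)$. Equality holds if $\mu+\E[s(X)|Y]$ is unbiased.
\end{lemma}

\begin{proof}
If $T$ is unbiased, then $\E[(T(Y)-\mu)\cdot s(X)]=\E[s(X)\cdot X]$. Now expand $\E|T(Y)-\mu-\E[s(X)|Y]|^2\ge0$.
\end{proof}

\section{Differential Privacy}\label{sc:dp}

Fix $\epsilon>0$ and set
$$\gamma=e^\epsilon,\qquad\omega=\gamma-1,\qquad g=1/\omega,$$
so that $1+g=\gamma g$. A mechanism is {\ed}-differentially private if the probability of any set of responses under $x$ is at most $\delta$ plus $\gamma$ times its probability under $x'$. Equivalently,
\begin{equation}\label{eq:dp}
\sum_y\big(q_y(x)-\gamma q_y(x')\big)^+\le\delta\qquad\text{for all }x,x'\in\X.
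\end{equation}
We denote the set of such mechanisms by $\mathcal R$.

\begin{definition}[Disclosing Staircase]
For $S\subseteq\X$ let $q_S=1+\omega\one_S$. Weights $t_S\ge0$ are \emph{feasible} if $\sum_St_Sq_S\equiv1$. The associated \emph{staircase mechanism} has columns $t_Sq_S$. The \emph{disclosing staircase} $Q_t$ reports the true answer, marked as true, with probability $\delta$, and otherwise applies this staircase mechanism.
\end{definition}

For $Q_t$ and $x\ne x'$, the sum in (\ref{eq:dp}) equals $\delta$. Hence $Q_t\in\mathcal R$.

\section{Preliminary Results}\label{sc:pre}

Our lower bounds rest on an inequality for a single column. Call $u:\X\to\R$ and $\lambda:\X^2\to[0,\infty)$ a \emph{certificate} for $s$ if every non-zero $q:\X\to[0,\infty)$ satisfies
\begin{equation}\label{eq:cert}
\phi(q)-\E[qu]\le\E\big[\lambda(X,X')\,(q(X)-\gamma q(X'))^+\big].
\end{equation}

\begin{lemma}\label{lm:cert}
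If $(u,\lambda)$ is a certificate, then $\I_s(Q)\le\E u+\delta\,\E\lambda$ for all $Q\in\mathcal R$.
\end{lemma}

\begin{proof}
Sum (\ref{eq:cert}) over the columns of $Q$ and apply (\ref{eq:dp}).
\end{proof}

For $a\in\R^d$, let $h_a=2a\cdot s-|a|^2-u$. Completing the square gives
\begin{equation}\label{eq:sq}
\phi(q)-\E[qu]=\E[qh_a]+\frac{|\E[q(s-a)]|^2}{\E q}.
\end{equation}
The last term vanishes when $a$ is the \emph{centroid} $\E[qs]/\E q$ of $q$. The next lemma bounds the remaining term. We write $\lambda[A,C]=\E[\lambda(X,X')\one_A(X)\one_C(X')]$.

\begin{lemma}\label{lm:layers}
Let $h:\X\to\R$, $\sigma=-\E h$ and $\lambda\ge0$. Let some non-empty sets be declared \emph{large}, so that supersets of large sets are large. Suppose that for all $A\subseteq B\subseteq\X$, with $C=\X\setminus B$,
\begin{align}
h^+[A]-h^-[B]/\gamma&\le\lambda[A,C]&&\text{if $B$ is not large},\tag{L1}\\
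h[A]-g\sigma-h[C]/\gamma&\le\lambda[A,C]&&\text{in all cases},\tag{L2}\\
-h[C]/\gamma&\le\lambda[A,C]&&\text{if $A$ is large}.\tag{L3}
\end{align}
Then $\E[qh]$ is at most the right side of (\ref{eq:cert}) for every $q\ge0$.
\end{lemma}

\begin{proof}
Let $\Psi(S)=g\sigma-h[S]$ if $S$ is large, and $\Psi(S)=h^-[S]$ otherwise. We claim that
\begin{equation}\label{eq:step}
h[A]+\Psi(A)-\Psi(B)/\gamma\le\lambda[A,C].
\end{equation}
If $B$ is not large, this is (L1). If $B$ is large, then $\Psi(B)/\gamma=g\sigma+h[C]/\gamma$. In that case (\ref{eq:step}) is (L3) when $A$ is large, and otherwise follows from (L2) for $A\cap\{h>0\}$.

Now take $A=\{q>z\}$ and $B=\{q>z/\gamma\}$, and integrate (\ref{eq:step}) over $z>0$. Since $\Psi(\emptyset)=0$, the two integrals involving $\Psi$ are finite, and they cancel by a change of variable. The other two integrals are $\E[qh]$ and the right side of (\ref{eq:cert}).
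\end{proof}

\section{Optimal Mechanisms for a Given Population}\label{sc:point}

Consider one question with $k$ categories, a positive distribution $\pi$, and $0<\delta<1$. Put
\begin{equation}\label{eq:b}
b=\frac{\max_x\pi_x}{\min_x\pi_x}\cdot\frac{\gamma^2}{\omega}\ge4,\qquad\ell=\frac1{\delta+1/k}\ge\frac12.
\end{equation}
In this section, $A\lesssim B$ means that $A\le b^{j}B$ for some absolute constant $j$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Thus $\gamma\asymp\omega\asymp k\pi_x\asymp1$. We assume $k\ge b^{c_0}$. Only finitely many estimates occur below, so the absolute constant $c_0$ can be chosen to make each quantity that is $\lesssim k^{-1/2}$ less than a tenth of each that is $\gtrsim1$.

\subsection{Preliminary Lemmas}

We start from the best disclosing staircase and build a certificate from its optimality conditions. For feasible $t$, let $\Pi=\diag(\pi)$ and
$$J_t=\delta\Pi^{-1}+(1-\delta)\sum_St_S\frac{q_Sq_S^\top}{\E q_S}.$$
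Then $J_t\pi=\one$, and $\delta\Pi^{-1}\preceq J_t\preceq\Pi^{-1}$ by the Cauchy--Schwarz inequality. Define
$$\Sigma=J_t^{-1}-\pi\pi^\top,\qquad v_x=\Sigma e_x,\qquad s(x)=v_x/\pi_x.$$
It follows that $0\preceq\Sigma\preceq\Pi/\delta$, $\E s=0$ and $m_S=\Sigma\one_S$. Under $Q_t$,
\begin{equation}\label{eq:unb}
\E\big[\E[s(X)|Y]\,\big|\,X=x\big]=\Sigma J_te_x=e_x-\pi.
\end{equation}
Hence $\I_s(Q_t)=\E[s(X)\cdot X]=\tr\Sigma$. With $V=\sum_St_S\phi(q_S)$, Lemma~\ref{lm:dual} gives
\begin{equation}\label{eq:err}
\Err(Q_t|\pi)=\tr\Sigma=\delta\,\E|s|^2+(1-\delta)V\ge V.
\end{equation}

The feasible weights form a compact polytope. From now on, $t$ is a minimiser of $\tr J_t^{-1}$. For a set $R$, let $a_R=\omega m_R/\E q_R$ be the centroid of $q_R$, and abbreviate $h_{a_R}$ to $h_R$.

\begin{lemma}\label{lm:kkt}
There is a function $u$ with $\E u=V$ and $\phi(q_S)\le\E[q_Su]$ for all $S$. If $t_R>0$, then $h_R\ge0$ on $R$ and $h_R\le0$ outside $R$, and for every $S$,
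\begin{equation}\label{eq:flip}
|m_S-\pi_Sa_R|^2\le\frac{2\gamma}{\omega}\sum_{x\in S}\pi_x|h_R(x)|.
\end{equation}
\end{lemma}

\begin{proof}
For feasible $t'$ we have $(J_{t'}-J_t)\pi=0$. The derivative of $\tr J_t^{-1}$ in the direction $t'-t$ is therefore
$$-\tr\big(\Sigma(J_{t'}-J_t)\Sigma\big)=-(1-\delta)\sum_S(t'_S-t_S)\phi(q_S).$$
So, with $s$ held fixed, $t$ maximises $\sum_St'_S\phi(q_S)$. Linear programming duality supplies $u$, with $\phi(q_R)=\E[q_Ru]$ whenever $t_R>0$.

For such $R$, both $\E[q_Rh_R]$ and $\E[q_R(s-a_R)]$ vanish. If $S\subseteq R$, applying (\ref{eq:sq}) to $q_{R\setminus S}$ with $a=a_R$ gives
$$\omega^2|m_S-\pi_Sa_R|^2/\gamma\le\omega h_R[S].$$
If $S$ is disjoint from $R$, applying it to $q_{R\cup S}$ gives the same bound with $-h_R$. Singletons yield the signs of $h_R$. Splitting a general $S$ into $S\cap R$ and $S\setminus R$ yields (\ref{eq:flip}).
\end{proof}

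Although $t$ is not explicit, these conditions force the vectors $s(x)$ to be well spread.

\begin{lemma}\label{lm:reg}
For all $x\ne x'$ and all $S$:
\begin{enumerate}
\item[(a)] $|s(x)|\asymp\ell$ and $|s(x)-s(x')|\gtrsim\ell$;
\item[(b)] $V\gtrsim\ell^2/k$;
\item[(c)] $|m_S|^2\lesssim\ell^2\pi_S/k$;
\item[(d)] $|u[S]|\lesssim\ell^2\sqrt{\pi_S}/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The entries of $\sum_St_Sq_Sq_S^\top/\E q_S$ lie in $[0,\gamma]$. So if $z$ has at most two non-zero entries, then $z^\top J_tz\lesssim k|z|^2/\ell$. Since $|z|^4\le(z^\top J_tz)(z^\top J_t^{-1}z)$, we get $|J_t^{-1}z|\gtrsim\ell|z|/k$. The lower bounds follow because $s(x)=J_t^{-1}e_x/\pi_x-\pi$ and $|\pi|\lesssim k^{-1/2}$. The upper bound is (c) for a singleton, and is not used in proving (c).

(b) The constant weights $2^{1-k}/(\gamma+1)$ are feasible. As $\sum_xv_x=0$, the average of $|m_S|^2$ over all sets is $\frac14\sum_x|v_x|^2$. The maximality of $V$ gives
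\begin{equation}\label{eq:V}
V\gtrsim\sum_x|v_x|^2\gtrsim\ell^2/k.
\end{equation}

(c) Let $\E_R$ denote the average over sets $R$ with probabilities $t_R\E q_R$. Then $\E_Ra_R=0$ and $\E_R|a_R|^2=V$. Put $\chi=\E_R[\pi_R(1-\pi_R)]$.

By (\ref{eq:V}) and (\ref{eq:err}), $(\tr\Sigma)^2\le k\sum_x|v_x|^2\lesssim k\tr\Sigma$. Hence $V\le\tr\Sigma\lesssim k$. On the other hand, the function $s_0(x)=e_x-\pi$ satisfies $\I_{s_0}(Q_t)\le\delta+\omega^2\chi\max_x\pi_x$. Lemma~\ref{lm:dual}, applied to the best multiple of $s_0$, gives
$$\tr\Sigma\ge\frac{(1-|\pi|^2)^2}{\delta+\omega^2\chi\max_x\pi_x}.$$
Therefore $k\delta+\chi\gtrsim1$.

If $k\delta\gtrsim1$, then (c) follows from $0\preceq\Sigma\preceq\Pi/\delta$. We may therefore assume that $\delta<1/k$ and $\chi\gtrsim1$, so that $\ell\asymp k$. Let $L_R=q_R/\E q_R$. The signs in Lemma~\ref{lm:kkt} imply
$$(L_R(x)-1)h_R(x)\ge\frac\omega\gamma\,\pi_R(1-\pi_R)\,|h_R(x)|.$$
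We have $\E_RL_R(x)=1$, and $\E_R[L_R(x)a_R]=(e_x-\pi-\delta s(x))/(1-\delta)$ by (\ref{eq:unb}). The term $u(x)$ thus cancels on averaging, and
$$\E_R[(L_R(x)-1)h_R(x)]\le\frac{2s(x)\cdot(e_x-\pi)}{1-\delta}+V\le6|s(x)|+V.$$
Multiply (\ref{eq:flip}) by $\pi_R(1-\pi_R)$ and average. Since $|m_S|^2\le2|m_S-\pi_Sa_R|^2+2\pi_S|a_R|^2$, the last two displays give
$$\chi|m_S|^2\lesssim\sum_{x\in S}|v_x|+\pi_SV\lesssim\sum_{x\in S}(|v_x|+1).$$
For a singleton this reads $|v_x|^2\lesssim|v_x|+1$, so $|v_x|\lesssim1$. Then $|m_S|^2\lesssim|S|$, which is (c).

(d) By feasibility, $\tau_1=\sum_{R\ni x}t_R$ and $\tau_0=\sum_{R\not\ni x}t_R$ do not depend on $x$. They therefore equal $\sum_Rt_R\pi_R$ and $\sum_Rt_R(1-\pi_R)$. Applying (c) to $R$ and its complement gives
$$V\le\omega^2\sum_Rt_R|m_R|^2\lesssim\min(\tau_0,\tau_1)\,\ell^2/k,$$
so $\tau_0,\tau_1\gtrsim1$ by (b). The signs of $h_R$ give
\begin{align*}
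\tau_1u[S]&=\sum_Rt_Ru[S\cap R]\le\sum_R2t_R\,a_R\cdot m_{S\cap R},\\
\tau_0u[S]&=\sum_Rt_Ru[S\setminus R]\ge\sum_Rt_R\big(2a_R\cdot m_{S\setminus R}-|a_R|^2\pi_S\big).
\end{align*}
Since $|a_R|\lesssim\ell k^{-1/2}$ and $\sum_Rt_R\le1$, the claim follows from (c).
\end{proof}

\begin{lemma}\label{lm:point}
Let $w=|s|^2-u$. Set $\lambda(x,x')=w(x)/(1-\pi_x)$ for $x\ne x'$, and $\lambda(x,x)=0$. Then $(u,\lambda)$ is a certificate. Inequality (\ref{eq:cert}) is strict unless $\max q\le\gamma\min q$ or $q$ is supported on one category.
\end{lemma}

\begin{proof}
Dividing $s$ by $\ell$ and $u$ by $\ell^2$, we may use Lemma~\ref{lm:reg} with $\ell=1$. Then $|u(x)|\lesssim k^{-1/2}$, so $w$ is positive and $w\asymp1$.

Let $q$ have centroid $a$, so that $|a|\lesssim1$. Put $h=h_a=w-|s-a|^2$ and $\sigma=-\E h=|a|^2+V$. By (\ref{eq:sq}) and Lemma~\ref{lm:kkt}, $\E[q_Sh]\le0$ for every $S$. For $S$ and its complement, this says
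\begin{equation}\label{eq:hS}
h[S]\le g\sigma,\qquad-h[S]/\gamma\le g\sigma.
\end{equation}
Lemma~\ref{lm:reg} gives $|h[S]|\lesssim\sigma\sqrt{\pi_S}$ and $\max|h|\lesssim|a|+k^{-1/2}$. Let $\lambda_0=\frac12\min w$. We can then choose $p_0\le\frac12$ and $a_0$, both $\gtrsim1$ and independent of $q$, such that
$$|h[S]|\le g\sigma/2\ \text{ if }\pi_S\le p_0,\qquad\max|h|\le p_0\lambda_0\ \text{ if }|a|\le a_0.$$

\emph{Case 1: $|a|\le a_0$.} Apply Lemma~\ref{lm:layers} with the constant $\lambda_0$ in place of $\lambda$, calling $S$ large if $\pi_S>\frac12$. We have $h^+[A]\le\lambda_0\pi_A\pi_C$ if $\pi_C\ge p_0$, and $h^-[C]\le\lambda_0\pi_A\pi_C$ if $\pi_A\ge p_0$. This proves (L1) and (L3). Together with (\ref{eq:hS}), it proves (L2) when $\max(\pi_A,\pi_C)\ge p_0$. Otherwise the left side of (L2) is non-positive by the choice of $p_0$. Hence
$$\E[qh]\le\lambda_0\,\E(q(X)-\gamma q(X'))^+.$$
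As $\lambda\ge2\lambda_0$ off the diagonal, (\ref{eq:cert}) holds, and is strict unless $\max q\le\gamma\min q$.

\emph{Case 2: $|a|>a_0$.} Let $x_0$ minimise $|s(x)-a|$. Put $F_0=\{x:a\cdot s(x)>|a|^2/4\}$ and $F=F_0\cup\{x_0\}$. Since $|a|\pi_{F_0}/4\le|m_{F_0}|$, Lemma~\ref{lm:reg}(c) gives $\pi_F\lesssim1/k$.

Let $\lambda'$ equal $\lambda$ on the pairs $(x,x')$ with $x=x_0$, or with $x\in F$ and $x'\notin F$, and let it vanish elsewhere. The right side of (\ref{eq:cert}) is at least $\E[qf]$, where
$$f(x)=\E\lambda'(x,X')-\gamma\,\E\lambda'(X',x).$$
We compare $f$ with $h$ at each point.
\begin{itemize}
\item At $x_0$, we have $f=w\ge h$.
\item On $F\setminus\{x_0\}$, we have $w-f\lesssim1/k$, while $w-h\ge|s-s(x_0)|^2/4\gtrsim1$.
\item Outside $F$, we have $-f\lesssim1/k$, while $-h\ge|a|^2/2-|u|\gtrsim1$.
\end{itemize}
So $f\ge h$ everywhere and $f>h$ away from $x_0$, as required.
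\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:point}
There is an absolute constant $c_0$ with the following property. Let $\epsilon>0$ and $0<\delta<1$. Let $\pi$ be a positive distribution on $k\ge b^{c_0}$ categories, with $b$ given by (\ref{eq:b}). Then
$$\min_{Q\in\mathcal R}\Err(Q|\pi)=\min_{t\text{ feasible}}\Err(Q_t|\pi)=\min_{t\text{ feasible}}\tr J_t^{-1}-|\pi|^2.$$
Moreover, every optimal mechanism becomes a disclosing staircase once proportional columns are merged and responses are relabelled.
\end{theorem}

\begin{proof}
The certificate of Lemma~\ref{lm:point} has $\E u=V$ and $\E\lambda=\E|s|^2-V$. By Lemma~\ref{lm:cert} and (\ref{eq:err}), every $Q\in\mathcal R$ has $\I_s(Q)\le\tr\Sigma$. Lemma~\ref{lm:dual} then gives $\Err(Q|\pi)\ge\tr\Sigma=\Err(Q_t|\pi)$.

If $Q$ is optimal, then (\ref{eq:cert}) is tight for each column and (\ref{eq:dp}) is tight for each pair $x\ne x'$. By Lemma~\ref{lm:point}, each column is supported on one category or has $\max q\le\gamma\min q$. Only the first kind contributes to (\ref{eq:dp}). Hence each category is disclosed with probability exactly $\delta$.

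A column of the second kind is a positive combination of vectors $q_S$, each satisfying $\phi(q_S)\le\E[q_Su]$. By strict convexity of $|\cdot|^2$, tightness forces these vectors to share a centroid. The centroid of $q$ is $J_t^{-1}q/\E q-\pi$, so they are proportional. The column is therefore a multiple of some $q_S$.
\end{proof}

\textbf{Remark:} Since $J_t$ is affine in $t$, the last minimisation in Theorem~\ref{th:point} is convex. The hypothesis places no restriction on $\delta$, and it allows $e^\epsilon$ and $\max\pi/\min\pi$ to grow as small powers of $k$.

\section{Optimal Mechanism for Symmetric Questionnaires}\label{sc:sym}

\begin{definition}[Symmetric Questionnaire]
Let $\X$ consist of unit vectors that span $\R^d$ and sum to zero. It is \emph{symmetric} if a group $G$ of orthogonal maps permutes $\X$ transitively, and the stabiliser of each $x\in\X$ fixes only the multiples of $x$.
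\end{definition}

After centring and scaling, this covers $m$ questions with $k$ answers each ($d=m(k-1)$), selections of a fixed number of items from $k$ ($d=k-1$), and rankings of $k$ items recorded as permutation matrices ($d=(k-1)^2$).

\subsection{Preliminary Lemmas}

In this subsection, $\pi$ is uniform and $s(x)=x$. Define
\begin{equation}\label{eq:rho}
\rho=\max_{S\subseteq\X}\frac{|m_S|}{\pi_S+g},\qquad D=1-\rho^2.
\end{equation}
Since $|m_S|\le\min(\pi_S,1-\pi_S)$, we have $0<\rho\le\frac{\gamma-1}{\gamma+1}$, and so $\gamma D\ge1$. By symmetry, $\E XX^\top$ maps every $x\in\X$ to the same multiple of itself, and hence equals $I/d$. Thus, for all sets $S$ and unit vectors $e$,
\begin{equation}\label{eq:iso}
|m_S|^2\le\pi_S(1-\pi_S)/d,\qquad\E(e\cdot X-\rho)^+\le\rho g.
\end{equation}

We seek certificates with $u\equiv\rho^2$. Inequality (\ref{eq:cert}) is immediate if the centroid $a$ of $q$ has norm at most $\rho$. So fix $a$ with $r=|a|\in(\rho,1]$, and put
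$$\sigma=r^2+\rho^2,\qquad h(x)=2a\cdot x-\sigma=D-|x-a|^2,\qquad z(x)=a\cdot x/r.$$
If $h>0$, then $z>\rho$ and $h\le z^2-\rho^2$. Hence $h^+/D$ is at most $z^2$, and at most $(z-\rho)^+/(1-\rho)$. With $\beta=\rho/(1-\rho)$, this gives
\begin{equation}\label{eq:hplus}
\E h^+\le D/d,\qquad\omega\,\E h^+\le D\beta.
\end{equation}

The first certificate works in every dimension, at the cost of doubling $\delta$.

\begin{lemma}\label{lm:two}
The pair $u\equiv\rho^2$, $\lambda(x,x')=2D(1-x\cdot x')$ is a certificate.
\end{lemma}

\begin{proof}
By (\ref{eq:rho}) and $2r\rho\le\sigma$, we have $h[S]\le g\sigma$ for all $S$. So $\gamma\E h^+\le\sigma+\E h^+=\E h^-$, and
$$\E[qh]\le\E\big[h^+(X)h^-(X')(q(X)-\gamma q(X'))\big]/\E h^-.$$
Let $\tau=\sigma/(2r)\in[\rho,1)$, so that $h=2r(z-\tau)$. Squaring shows that the vector $(1-\tau^2)x-2(z(x)-\tau)a/r$ has norm $1-2\tau z(x)+\tau^2$. Its inner product with $x'$ is at most this norm, which rearranges to
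$$2(z(x)-\tau)(\tau-z(x'))\le(1-\tau^2)(1-x\cdot x').$$
As $\E h^-\ge r^2$, we obtain $h^+(x)h^-(x')/\E h^-\le\lambda(x,x')$.
\end{proof}

To remove the factor of two, we put no weight on pairs of similar answers. For the rest of this subsection let $d\ge2500$, and define
$$\theta=\frac{(1+\rho)^2}4,\qquad K(x,x')=\frac{(\theta-x\cdot x')^+}{Z},\qquad\lambda=DK.$$
Here $Z=\E(\theta-x\cdot X)^+=\theta+\E(x\cdot X-\theta)^+$ does not depend on $x$, and $\E\lambda=D$. Using $\theta\ge\max(\rho,\frac14)$, (\ref{eq:iso}) and $(y-\theta)^+\le y^2/(4\theta)$, we find
\begin{equation}\label{eq:Z}
1\le Z/\theta\le1+\min(g,4/d).
\end{equation}
Write $K(x,S)=\E[K(x,X)\one_S(X)]$, so that $K(x,S)\ge(\theta\pi_S-x\cdot m_S)^+/Z$. Applying this to $S$ and its complement, with $|m_S|\le0.01$, gives
\begin{equation}\label{eq:K}
|K(x,S)-\pi_S|\le0.042.
\end{equation}

Call $S$ large if $\gamma DK(x,S)\ge2r+\sigma$ for every $x$. Since $-h\le2r+\sigma$ and $K$ is symmetric, (L3) holds. The next two lemmas supply the other conditions of Lemma~\ref{lm:layers}.

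\begin{lemma}\label{lm:L1}
Condition (L1) holds.
\end{lemma}

\begin{proof}
Let $B$ be a set that is not large, and put $p=\pi_B$.

\emph{Case 1: $p(1+12r-6r^2)\le0.958$.} Fix $x$ with $h(x)>0$. Let $\alpha=|x-a|^2$ and $\nu=(1-\rho)/(3+\rho)$, so that $2(1-\theta)=D/(1-\nu)$. From $|x-x'|^2\le|x'-a|^2/(1-\nu)+\alpha/\nu$ we get
$$2(\theta-x\cdot x')\le\frac{-h(x')}{1-\nu}+\frac\alpha\nu.$$
Since $Z\ge\theta$ and $D/(2\theta\nu)=2(3+\rho)/(1+\rho)\le6$, it follows that
$$DK(x,x')\le\frac{1-\theta}\theta\,h^-(x')+6\alpha.$$
Now $D=h(x)+\alpha$, and $h(x)/D\le1-\alpha\le2r-r^2$. Hence
\begin{align*}
h(x)-DK(x,C)&=h(x)K(x,B)-\alpha K(x,C)\\
&\le\frac{1-\theta}{\theta D}\,h(x)\,h^-[B]+\alpha\big(6p(2r-r^2)+K(x,B)-1\big).
\end{align*}
The last bracket is non-positive by (\ref{eq:K}). By (\ref{eq:hplus}),
$$\frac{\gamma\,\E h^+}{D}\le\beta+\frac1d\le\beta+\frac1{3+\rho}=\frac\theta{1-\theta}.$$
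Summing over $x\in A\cap\{h>0\}$ with weights $\pi_x$ gives (L1).

\emph{Case 2: $p(1+12r-6r^2)>0.958$.} Then $p>0.136$, so $K(x,B)\ge\frac23p$ for all $x$ by (\ref{eq:K}). As $B$ is not large,
\begin{equation}\label{eq:light}
\gamma Dp<\tfrac32(2r+\sigma)\le3r(1+r).
\end{equation}
Since $\gamma D\ge1$, we have $3r(1+r)(1+12r)>0.958$, which forces $r>\frac19$. Thus $pr>0.958\,r/(1+12r)>0.045$, and
$$h^-[B]\ge\sigma p-2r|m_B|\ge r(pr-0.02)>0.025\,r.$$
By (\ref{eq:hplus}) and (\ref{eq:light}), $\gamma\E h^+\le6r/(pd)<0.018\,r$. So the left side of (L1) is negative.
\end{proof}

\begin{lemma}\label{lm:L2}
Condition (L2) holds.
\end{lemma}

\begin{proof}
For a standard Gaussian vector $\xi$, the set $S=\{x:\xi\cdot x>0\}$ has $|\xi||m_S|\ge\E_X(\xi\cdot X)^+$. Averaging over $\xi$ gives $\max_S|m_S|\ge1/(3\sqrt d)$. Hence $\rho(1+g)\ge4/d$.

Put $c=\pi_C/(1+g)$ and $v=-m_C/(1+g)$. By (\ref{eq:rho}) for the complement of $C$, and by (\ref{eq:iso}),
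$$|v|\le c,\qquad|v|\le\rho(1-c),\qquad|v|^2\le\frac{c}{d(1+g)}\le\frac{\rho c}4.$$
Let $M=\beta+1-c$ and $\kappa=\min(2/M,D/\theta)$. By (\ref{eq:Z}), $DK(x,C)\ge\kappa(\theta c+x\cdot v)$. Define
$$f(e)=2a\cdot e-\sigma-\kappa(\theta c+e\cdot v),\qquad N=\sigma(1-c)-2a\cdot v\ge0.$$
Then $h[A]-\lambda[A,C]\le f[A]$ and $g\sigma+h[C]/\gamma=gN$. It suffices to prove $f[A]\le gN$.

We have $f(e)\le0$ for $|e|\le\rho$, because $2r\rho\le\sigma$ and $\rho|v|\le\theta c$. We claim that $\beta f(e)\le N$ for $|e|=1$. As $f$ is affine, the claim gives $f(e)\le(|e|-\rho)^+N/\rho$ on the unit ball. For non-empty $A$, (\ref{eq:rho}) then yields
$$f[A]=\pi_Af(m_A/\pi_A)\le(|m_A|-\rho\pi_A)^+N/\rho\le gN.$$

To prove the claim, let $|e|=1$ and put
$$W=\beta(\theta c+e\cdot v),\qquad\Delta=\tfrac12\rho(1-\rho)c+\rho^2c^2-|v|^2.$$
Maximising over $a$ and using $\rho M=\beta-\rho c$, we find
\begin{align*}
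\beta f(e)-N&=2a\cdot(\beta e+v)-\sigma M-\kappa W\\
&\le\frac{|\beta e+v|^2-\rho^2M^2}M-\kappa W=\frac{(2-\kappa M)W-\Delta}M.
\end{align*}
By the definition of $\kappa$,
$$2-\kappa M=\frac{2(1-\rho)}{1+\rho}(2c-1)^+.$$
If $c\le\frac12$, this vanishes, and $\Delta\ge\frac12\rho(1-\rho)c-D|v|^2\ge0$. If $c>\frac12$, then $|v|\le\rho(1-c)$ gives $W\le\beta\theta$ and
$$(2-\kappa M)W\le\tfrac12\rho(1+\rho)(2c-1)\le\tfrac12\rho(1-\rho)c+\rho^2(2c-1)\le\Delta.$$
The claim follows in both cases.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:sym}
Let $\X\subset\R^d$ be a symmetric questionnaire, let $\epsilon>0$ and $0\le\delta\le1$, and let $\rho$ be given by (\ref{eq:rho}). Then
$$\frac1{\rho^2+2\delta(1-\rho^2)}\le\inf_{Q\in\mathcal R}\sup_\pi\Err(Q|\pi)\le\frac1{\rho^2+\delta(1-\rho^2)}.$$
If $d\ge2500$, the second inequality is an equality, and a disclosing staircase attains the infimum.
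\end{theorem}

\begin{proof}
Let $S$ attain the maximum in (\ref{eq:rho}). Give equal weight to the images of $S$ under $G$. By transitivity, these weights can be scaled to be feasible. Under the uniform distribution, each image $R$ has a centroid $a_R$ of norm $\rho$. The mean of $a_R$ given the answer $x$ is fixed by the stabiliser of $x$, so it is a multiple of $x$. The multiple is the same for all $x$, and equals $\E[a_R\cdot X]=\E|a_R|^2=\rho^2$.

Put $\eta=\rho^2+\delta D$. Let $T=x/\eta$ when $x$ is disclosed, and $T=a_R/\eta$ when the response is $R$. Then $T$ is unbiased, and $\E[|T|^2\,|\,X=x]=1/\eta$ for every $x$. The error at any $\pi$ is therefore at most $1/\eta-|\mu|^2$.

For the lower bounds, take $\pi$ uniform and $s(x)=x$. If $\I_s(Q)\le\eta'$, then Lemma~\ref{lm:dual} applied to $s/\eta'$ gives $\Err(Q|\pi)\ge1/\eta'$. By Lemmas~\ref{lm:cert} and \ref{lm:two}, we may take $\eta'=\rho^2+2\delta D$ for every $Q\in\mathcal R$. When $d\ge2500$, Lemmas~\ref{lm:layers}, \ref{lm:L1} and \ref{lm:L2} show that $(\rho^2,DK)$ is a certificate, so we may take $\eta'=\eta$.
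\end{proof}

\begin{example}
Take $d=2500$ yes/no questions, so that $\X=\{\pm d^{-1/2}\}^d$, with $\epsilon=\ln3$ and $\delta=10^{-3}$. The set $\{x:x_1>0\}$ gives $\rho^2\ge1/10000$, and (\ref{eq:iso}) gives $\rho^2\le1/7500$. The minimax error thus lies between $882$ and $910$. Applying the symmetric mechanism of \cite{HLM} to one randomly chosen question has worst-case error about $9980$. No strictly private mechanism does better than $7500$.
\end{example}

\section{Interactive Surveys}\label{sc:int}

A surveyor might adapt later questions to earlier responses, or return to a respondent several times. Such a survey produces a transcript $Y$, which we assume takes finitely many values. Since each respondent sees only their own answer and the transcript so far, its probability given the answers has the form $\prod_if_i(y,x_i)$. The survey is {\ed}-private if $x_i\mapsto Y$ satisfies (\ref{eq:dp}) for each $i$ and each choice of the other answers. The following argument is the standard additivity of information over respondents; compare \cite{BCO}.

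\begin{corollary}
Let $\hat\mu$ be computed from an {\ed}-private survey of $n$ respondents, and be unbiased for every population distribution. Then the lower bounds of Theorems~\ref{th:point} and \ref{th:sym} hold with $n\,\E|\hat\mu-\mu|^2$ in place of $\Err(Q|\pi)$.
\end{corollary}

\begin{proof}
Take $\pi$ and $s$ as used with Lemma~\ref{lm:dual} in either proof, and let $U=\sum_i\E[s(X_i)|Y]$. The answers are independent given $Y$, so the summands are orthogonal. Averaging over the other answers makes $x_i\mapsto Y$ a mechanism in $\mathcal R$. Hence $\E|U|^2\le n\sup_{\mathcal R}\I_s$.

Differentiate $\E\hat\mu_j=\mu_j$ along the distributions $(1+\tau s_j)\pi$ at $\tau=0$, and sum over the coordinates $j$. This gives $\E[(\hat\mu-\mu)\cdot U]=\E[s(X)\cdot X]$. Expanding $\E|\hat\mu-\mu-U/n|^2\ge0$ yields
$$n\,\E|\hat\mu-\mu|^2\ge2\E[s(X)\cdot X]-\sup_{\mathcal R}\I_s,$$
which is the bound used in both theorems.
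\end{proof}

\section{Conclusions}\label{sc:conc}

For a question with many categories of comparable frequency, every optimal {\ed}-private mechanism at a given population spends all of $\delta$ on outright disclosure. The same design is minimax for every symmetric questionnaire of high dimension. A surveyor who finds such disclosure unacceptable must therefore exclude it by a further constraint.

Both exact results need a large survey. We have not computed $c_0$ or tried to minimise the threshold $2500$. We do not know whether Theorem~\ref{th:point} holds for all $k$ and $\pi$, or whether the equality in Theorem~\ref{th:sym} holds for all symmetric questionnaires.

\end{document}
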